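\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{tikz}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sM}{\mathcal{M}}

\title[Dimensions of higher order factor analysis models: a short proof]{A Short Proof of the Dimension Formula for Higher Order Factor Analysis Models}
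\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62R01, 62H25}
\keywords{factor analysis model, cumulants, dimension, powers of linear forms}

\begin{document}

\begin{abstract}
The $k$th-order factor analysis model consists of the cumulants, up to order $k$, of $p$ noisy linear measurements of $m$ independent hidden factors. Ardiyansyah and Sodomaco gave a formula for its dimension when $p\ge m+1$. Their proof takes the loading matrix to be lower triangular. We give a short and self-contained proof of the formula for such loadings, for every $k\ge2$. For $k\ge3$ it comes down to two linear equations in two unknowns. The same argument applies to arbitrary loadings. It shows that triangularity is a real restriction: for $k\ge3$ the dimension of the unrestricted model exceeds the stated value by $\binom m2$. We also determine exactly when either model has positive codimension.
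\end{abstract}

\maketitle

\section{Introduction}

Factor analysis explains the dependence among observed random variables $X_1,\ldots,X_p$ by a smaller number of hidden variables $Y_1,\ldots,Y_m$, the {\em factors}. One assumes that
\begin{equation}\label{eq: model}
X=\Lambda Y+\varepsilon\,,
\end{equation}
where $\Lambda\in\R^{p\times m}$ is the matrix of {\em loadings}, $\varepsilon$ is a noise vector, and the $m+p$ components of $Y$ and $\varepsilon$ are centered and independent. If they are Gaussian, then the law of $X$ is determined by its covariance matrix. The dimension of the set of these matrices is tied to the classical Ledermann bound, see Shapiro \cite{Sha82}. It is computed by Drton, Sturmfels and Sullivant in \cite[Theorem 2]{DSS07}, through a row reduction of a Jacobian matrix. This method is extended to sparse loadings in \cite{DGPS}.

Without Gaussianity, the higher cumulants of $X$ carry further information. Ardiyansyah and Sodomaco \cite{AS23} introduced the {\em $k$th-order factor analysis model}, which records the cumulants of orders $2,\ldots,k$. Their main theorem \cite[Theorem 3.1]{AS23} states that for $k\ge2$ and $p\ge m+1$ its dimension is
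\begin{equation}\label{eq: dk}
d_k\coloneqq(k-1)p+(k-2)m+\min\left\{pm-\binom m2,\ \binom{p+k-1}{k}-p\right\}.
\end{equation}
Their proof, the only one we know of, takes $\Lambda$ lower triangular and splits the Jacobian matrix at a generic point into blocks. It relates the blocks by Euler's identity, subdivides them, and evaluates a family of minors. The case $k=2$ is quoted from \cite{DSS07}.

In this paper we work at one very sparse point instead. For $k\ge3$ we let each factor $Y_j$ act only on $X_j$ and on the last variable $X_p$, as in Figure \ref{fig: point}. There the third cumulant determines the loadings to first order, one factor at a time, and each remaining parameter is read off from a single coefficient. The resulting lower bound equals the number of parameters. We also prove the case $k=2$. For it we keep the test matrix of \cite{DSS07}, but replace the row reduction by a substitution of variables.

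\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,thick,draw,inner sep=2pt}]
\foreach \j in {1,2,3} \node (Y\j) at (1.6*\j+0.8,1.7) {$Y_\j$};
\foreach \i in {1,2,3,4} \node (X\i) at (1.6*\i,0.3) {$X_\i$};
\node (X5) at (4,3.1) {$X_5$};
\foreach \j in {1,2,3} {\draw[->,thick] (Y\j)--(X\j); \draw[->,thick] (Y\j)--(X5);}
\end{tikzpicture}
\caption{The loadings used for $k\ge3$, when $p=5$ and $m=3$. Each arrow has weight $1$.}\label{fig: point}
\end{figure}

The statement itself needs a correction. The model is defined in \cite{AS23} with arbitrary $\Lambda$, and the triangular form is justified by an orthogonal transformation. Such a transformation keeps standardized factors uncorrelated, but in general it does not keep them independent. In fact, {\em for arbitrary loadings the formula \eqref{eq: dk} is false whenever $k\ge3$ and $m\ge2$}. We prove \eqref{eq: dk} in the whole stated range for the triangular model, which is the one parametrized in the proof in \cite{AS23}. For the unrestricted model we prove \eqref{eq: dk} in all cases where it is true, and we obtain the value $d_k+\binom m2$ in the others. The phenomenon behind the extra term is well known: higher moments remove the rotational indeterminacy of the loadings. See Mooijaart \cite{Moo85}, Comon \cite{Com94}, and Bonhomme and Robin \cite{BR09}. The corrected value is the one their identifiability results lead one to expect, but we do not use those results.

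Section \ref{sec: prelim} defines the models and parametrizes them by powers of linear forms. In Section \ref{sec: main} we compute their dimensions in Theorem \ref{thm: dim}. Then, in Theorem \ref{thm: codim}, we recover and sharpen the second result of \cite{AS23}, which concerns the codimension.

\section{Preliminaries on cumulants and factor analysis models}\label{sec: prelim}

Throughout, $k\ge2$, $m\ge0$ and $p\ge m+1$ are integers.

\begin{notation}
We write $[n]=\{1,\ldots,n\}$. Let $S_r$ be the space of real forms of degree $r$ in $x_1,\ldots,x_p$, so that $\dim S_r=\binom{p+r-1}{r}$. We identify a symmetric tensor $(t_{i_1\cdots i_r})$ with the form $\sum t_{i_1\cdots i_r}x_{i_1}\cdots x_{i_r}$. The diagonal tensors become the span $\Delta_r$ of $x_1^r,\ldots,x_p^r$. All other monomials are called {\em mixed}.

We identify a matrix $\Lambda=(\lambda_{ij})\in\R^{p\times m}$ with the tuple of linear forms $a_j=\sum_i\lambda_{ij}x_i$, $j\in[m]$. The lower triangular matrices, those with $\lambda_{ij}=0$ for $i<j$, form a subspace $L_{p,m}$ of dimension $pm-\binom m2$. The letter $L$ stands for either $L_{p,m}$ or $\R^{p\times m}$.
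\end{notation}

The {\em dimension} of a subset of a real vector space is that of its Zariski closure. Like \cite{DSS07} and \cite{AS23}, we use the standard fact that the image of a polynomial map between real vector spaces has dimension equal to the maximal rank of its differential.

Let $\kappa_r$ denote the $r$th cumulant of a real random variable. It is homogeneous of degree $r$ and additive on independent variables, see \cite[Chapter 2]{McC87}.

\begin{definition}
The $r$th {\em moment} and {\em cumulant} tensors of a random vector $X\in\R^p$ are the forms
\[
\sM_X^{(r)}=\E[(x_1X_1+\cdots+x_pX_p)^r]\,,\qquad \sC_X^{(r)}=\kappa_r(x_1X_1+\cdots+x_pX_p)\,.
\]
\end{definition}

\begin{definition}
Let $X$ range over the random vectors \eqref{eq: model} such that $\Lambda\in L$ and the $m+p$ components of $Y$ and $\varepsilon$ are independent, centered, and have finite moments up to order $k$. The {\em $k$th-order cumulant model} $\sC^{(\le k)}(L)\subset\prod_{r=2}^kS_r$ is the set of all tuples $(\sC_X^{(r)})_{r=2}^k$. The {\em moment model} $\sM^{(\le k)}(L)$ is the set of all tuples $(\sM_X^{(r)})_{r=2}^k$. We call these models {\em triangular} if $L=L_{p,m}$ and {\em unrestricted} if $L=\R^{p\times m}$.
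\end{definition}

The unrestricted models are those of \cite[Definition 2.9]{AS23}.

\begin{remark}\label{rmk: moments}
For centered $X$, the identity $1+\sum_{r\ge2}\sM_X^{(r)}/r!=\exp\bigl(\sum_{r\ge2}\sC_X^{(r)}/r!\bigr)$ holds up to degree $k$. It defines a polynomial automorphism of $\prod_{r=2}^kS_r$, inverted by the logarithm, which maps $\sC^{(\le k)}(L)$ onto $\sM^{(\le k)}(L)$. Hence the two sets have the same dimension.
\end{remark}

\begin{proposition}\label{prop: rank}
The dimension of $\sC^{(\le k)}(L)$ is the maximal rank of the differential of
\begin{equation}\label{eq: phi}
\varphi\colon L\times\prod_{r=2}^k(\R^m\times\Delta_r)\longrightarrow\prod_{r=2}^kS_r\,,\qquad
\varphi(\Lambda,\delta,\sE)=\Bigl(\sE^{(r)}+\sum_{j=1}^m\delta_j^{(r)}a_j^r\Bigr)_{r=2}^k\,.
\end{equation}
\end{proposition}

\begin{proof}
We have $\sum_ix_iX_i=\sum_ja_jY_j+\sum_ix_i\varepsilon_i$. So the cumulants of $X$ are given by \eqref{eq: phi}, with $\delta_j^{(r)}=\kappa_r(Y_j)$ and $\sE^{(r)}=\sum_i\kappa_r(\varepsilon_i)x_i^r$. Thus $\sC^{(\le k)}(L)=\varphi(L\times K^{m+p})$, where $K\subset\R^{k-1}$ is the set of vectors $(\kappa_2,\ldots,\kappa_k)$ of centered random variables.

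It suffices to check that $K$ has an interior point, since then the model and the image of $\varphi$ have the same Zariski closure. Consider the laws with positive masses $q_0,\ldots,q_k$ at $0,\ldots,k$. Their moments $\sum_{s=1}^kq_ss^r$, $r\in[k]$, fill an open subset of $\R^k$, because the Vandermonde matrix $(s^r)_{r,s\in[k]}$ is invertible. Hence so do their cumulants $(\kappa_1,\ldots,\kappa_k)$, and centering changes only $\kappa_1$.
\end{proof}

\section{Main results}\label{sec: main}

We first compute the dimensions of both models, and then deduce their codimensions.

\begin{theorem}\label{thm: dim}
Let $k\ge2$ and $p\ge m+1$, and let $d_k$ be as in \eqref{eq: dk}.
\begin{enumerate}
\item[$(i)$] The triangular cumulant and moment models have dimension $d_k$.
\item[$(ii)$] The unrestricted cumulant and moment models have dimension $d_2$ if $k=2$. If $k\ge3$, they have dimension
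\[
d_k+\binom m2=(k-1)p+(k-2)m+pm\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{rmk: moments} it is enough to treat cumulants. Put
\[
n(L)\coloneqq(k-1)p+(k-2)m+\dim L\,.
\]
After rescaling the columns of $\Lambda$, we may assume that every factor has variance $1$. (A factor of variance $0$ is replaced by a standard Gaussian one with a zero column.) So the model lies in the image under $\varphi$ of the affine space $\delta^{(2)}=(1,\ldots,1)$, which gives
\begin{equation}\label{eq: upper}
\dim\sC^{(\le k)}(L)\le n(L)\,.
\end{equation}
For lower bounds we apply Proposition \ref{prop: rank} at points where all $\delta_j^{(r)}=1$. Write $b=(b_1,\ldots,b_m)\in L$, $\eta^{(r)}\in\R^m$ and $\sF^{(r)}\in\Delta_r$ for the variations of $\Lambda$, $\delta^{(r)}$ and $\sE^{(r)}$. The component of degree $r$ of $d\varphi(b,\eta,\sF)$ is
\begin{equation}\label{eq: diff}
\sF^{(r)}+\sum_{j=1}^m\eta_j^{(r)}a_j^r+r\sum_{j=1}^ma_j^{r-1}b_j\,.
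\end{equation}

\smallskip
\noindent{\bf Claim 1.} If $k\ge3$, then $\dim\sC^{(\le k)}(L)=n(L)$.

Take $a_j=x_j+x_p$ for $j\in[m]$. This matrix is lower triangular, so it lies in $L$. The variations with $\eta^{(3)}=0$ form a space of dimension $n(L)$. By \eqref{eq: upper}, it suffices to show that $d\varphi$ is injective on this space. So let $\eta^{(3)}=0$, and suppose that \eqref{eq: diff} vanishes for all $r$. For $r=3$ we get
\begin{equation}\label{eq: cubic}
\sum_{j=1}^m(x_j+x_p)^2\,b_j\in\Delta_3\,.
\end{equation}
For $j\in[m]$ and $i\notin\{j,p\}$, the coefficient of $x_j^2x_i$ in this sum is the coefficient of $x_i$ in $b_j$. It must vanish, so $b_j=\alpha_jx_j+\beta_jx_p$ for some $\alpha_j,\beta_j\in\R$. The mixed part of the sum is now
\[
\sum_{j=1}^m\bigl[(2\alpha_j+\beta_j)\,x_j^2x_p+(\alpha_j+2\beta_j)\,x_jx_p^2\bigr]\,.
\]
Hence $2\alpha_j+\beta_j=\alpha_j+2\beta_j=0$, and $b=0$. The coefficient of $x_j^{r-1}x_p$ in \eqref{eq: diff} is then $r\eta_j^{(r)}$. So $\eta=0$, and finally $\sF=0$. This proves Claim 1.

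For $k\ge3$ the $p(p-1)$ mixed monomials $x_i^{k-1}x_j$, $i\ne j$, are distinct. Therefore $pm\le p(p-1)\le\binom{p+k-1}{k}-p$, and the minimum in \eqref{eq: dk} is its first entry. Thus $n(L_{p,m})=d_k$ and $n(\R^{p\times m})=d_k+\binom m2$, which settles the case $k\ge3$.

\smallskip
\noindent{\bf Claim 2.} If $k=2$, then the two cumulant models coincide and have dimension $d_2$.

The model consists of the matrices $D+\Lambda\Lambda^T$, with $D$ diagonal and nonnegative and $\Lambda\in L$. By the QR decomposition, every $\Lambda$ satisfies $\Lambda Q\in L_{p,m}$ for some orthogonal $Q$, and $\Lambda Q(\Lambda Q)^T=\Lambda\Lambda^T$. So the two models coincide. By \eqref{eq: upper}, their dimension is at most $\min\{n(L_{p,m}),\dim S_2\}=d_2$.

For the reverse inequality take $L=\R^{p\times m}$. By \eqref{eq: diff}, the image of $d\varphi$ is $\Delta_2+\sum_ja_jS_1$. Put $s=\min\{m,\binom{p-m}{2}\}$. Let $w_1,\ldots,w_s$ be distinct forms $x_u+x_v$ with $m<u<v\le p$, let $w_j=0$ for $s<j\le m$, and take $a_j=x_j-w_j$.

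Since $a_1,\ldots,a_m,x_{m+1},\ldots,x_p$ is a basis of $S_1$, the substitution $x_j\mapsto w_j$, $j\in[m]$, identifies $S_2/\sum_ja_jS_1$ with the quadratic forms in $x_{m+1},\ldots,x_p$. It maps $\Delta_2$ onto the span of $x_{m+1}^2,\ldots,x_p^2,w_1^2,\ldots,w_s^2$. This is the span of $x_{m+1}^2,\ldots,x_p^2$ and of $s$ distinct mixed monomials. So the cokernel of $d\varphi$ has dimension $\binom{p-m}{2}-s$, and
\[
\operatorname{rank}d\varphi=p+\binom p2-\binom{p-m}{2}+s=p+\min\left\{pm-\binom m2,\binom p2\right\}=d_2\,.\qedhere
\]
\end{proof}

\begin{remark}
In Claim 2, the QR reduction and, up to signs, the choice of $\Lambda$ come from the proof of \cite[Theorem 2]{DSS07}. Describing the tangent space by the ideal $(a_1,\ldots,a_m)$ is the usual method of Terracini. Testing the squares $x_i^2$ modulo this ideal is a version of the local identifiability criterion of Anderson and Rubin \cite{AR56}.
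\end{remark}

The next example confirms, without any rank computation, that the two models differ.

\begin{example}
Let $(k,p,m)=(3,3,2)$, and denote the entries of the cumulant tensors by $c_{ij}$ and $c_{ij\ell}$. In the triangular model $X_1$ does not involve $Y_2$. Hence $c_{1i}=\delta_1^{(2)}\lambda_{11}\lambda_{i1}$ and $c_{11i}=\delta_1^{(3)}\lambda_{11}^2\lambda_{i1}$ for $i=2,3$, so
\[
f\coloneqq c_{12}c_{113}-c_{13}c_{112}
\]
vanishes on that model. Now let $X=(Y_1+Y_2,\,Y_1,\,Y_2)^T+\varepsilon$, where $Y_1$ is standard Gaussian and $Y_2+1$ is Poisson with mean $1$. Then $c_{12}=c_{13}=c_{113}=1$ and $c_{112}=0$, so $f=1$. The Zariski closure of the unrestricted model is that of the image of $\varphi$, hence irreducible. Its dimension is therefore strictly larger than that of the triangular model. Theorem \ref{thm: dim} gives the values $14$ and $13$. The Macaulay2 code in \cite{AS23} builds a lower triangular $\Lambda$, so it does not detect this difference.
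\end{example}

The following result contains \cite[Theorem 3.4]{AS23}, read as a statement on the triangular model.

\begin{theorem}\label{thm: codim}
Let $m\ge1$ and $p\ge m+1$. Let $c_k$ and $c_k'$ be the codimensions in $\prod_{r=2}^kS_r$ of the triangular and of the unrestricted model.
\begin{enumerate}
\item[$(i)$] We have $c_2=c_2'=\max\{\binom{p-m}{2}-m,0\}$. This is positive exactly when $p>m+\frac12+\frac12\sqrt{8m+1}$.
\item[$(ii)$] If $k\ge3$, then $c_k=g(p)$ and $c_k'=g(p)-\binom m2$, where
\[
g(t)\coloneqq\frac1{k!}\prod_{i=1}^k(t+i)-1-(k+m)t+\frac{m(m-2k+3)}{2}\,.
\]
Both codimensions vanish for $(k,p,m)=(3,2,1)$, and both are positive otherwise.
\item[$(iii)$] Fix $k\ge3$. The polynomial $g$ has exactly one positive root if $m\le2k-3$. It has two positive roots, counted with multiplicity, for a finite nonempty set of values $m\ge2k-2$, and none for all other $m$.
\end{enumerate}
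\end{theorem}

\begin{proof}
The formulas for $c_k$ and $c_k'$ follow from Theorem \ref{thm: dim} and $\sum_{r=2}^k\dim S_r=\binom{p+k}{k}-p-1$. Solving $\binom{p-m}{2}>m$ for $p$ gives $(i)$. For $k\ge3$ we have $\dim S_3=p^2+\binom p3$, so
\[
c_k\ge c_k'=\binom p3+p(p-1-m)+\sum_{2\le r\le k,\ r\ne3}(\dim S_r-p-m)\,.
\]
All terms are nonnegative, as there are at least $p-1\ge m$ mixed monomials in each degree $r\ge2$. If $p\ge3$, the first term is positive. If $p=2$, then $m=1$ and $c_k=c_k'=\sum_{r=4}^k(r-2)$. This proves $(ii)$.

On $[0,\infty)$ we have $g''>0$, and $g(t)\to\infty$ as $t\to\infty$. Moreover $g(0)=\frac12m(m-2k+3)$ and $g'(0)=\sum_{i=1}^k\frac1i-k-m<0$. Hence $g$ has exactly one positive root if $m\le2k-3$, and two or none otherwise. For $m=2k-2$ it has two, since $g(1)=1-k<0$. Finally, $mt\le t^2+m^2/4$ gives
\[
g(t)\ge\Bigl[\frac1{k!}\prod_{i=1}^k(t+i)-1-kt-t^2\Bigr]+\frac{m(m-4k+6)}{4}\,.
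\]
The bracket does not depend on $m$, and it is bounded below on $[0,\infty)$ because $k\ge3$. So $g>0$ on $[0,\infty)$ for all large $m$, which proves $(iii)$.
\end{proof}

\begin{thebibliography}{DGPS23}

\bibitem[AR56]{AR56}
T.~W. Anderson and H.~Rubin.
Statistical inference in factor analysis.
In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~V, pages 111--150. University of California Press, 1956.

\bibitem[AS23]{AS23}
M.~Ardiyansyah and L.~Sodomaco.
Dimensions of higher order factor analysis models.
{\em Algebraic Statistics}, 14(1):91--108, 2023. Statements are quoted and numbered as in arXiv:2209.14833.

\bibitem[BR09]{BR09}
S.~Bonhomme and J.-M. Robin.
Consistent noisy independent component analysis.
{\em Journal of Econometrics}, 149:12--25, 2009.

\bibitem[Com94]{Com94}
P.~Comon.
Independent component analysis, a new concept?
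{\em Signal Processing}, 36:287--314, 1994.

\bibitem[DGPS23]{DGPS}
M.~Drton, A.~Grosdos, I.~Portakal, and N.~Sturma.
Algebraic sparse factor analysis.
arXiv:2312.14762.

\bibitem[DSS07]{DSS07}
M.~Drton, B.~Sturmfels, and S.~Sullivant.
Algebraic factor analysis: tetrads, pentads and beyond.
{\em Probability Theory and Related Fields}, 138:463--493, 2007.

\bibitem[McC87]{McC87}
P.~McCullagh.
{\em Tensor Methods in Statistics}.
Chapman and Hall, 1987.

\bibitem[Moo85]{Moo85}
A.~Mooijaart.
Factor analysis for non-normal variables.
{\em Psychometrika}, 50:323--342, 1985.

\bibitem[Sha82]{Sha82}
A.~Shapiro.
Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis.
{\em Psychometrika}, 47:187--199, 1982.

\end{thebibliography}
\end{document}
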